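# On the Feedback Needed for Full Multiuser Gain in the Gaussian Interfering Multiple Access Channel with Weak Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fritschek and Wunder approximated the sum capacity of the real, time-invariant Gaussian interfering multiple access channel (G-IMAC) within a constant gap, outside an outage set, using transmitters that know the channel gains. We determine how far this knowledge can be reduced for the symmetric channel with weak interference. The transmitters receive $B$ bits before transmission. These bits may be any function of the gains, and the block codes are arbitrary. Let $G$ be the multiuser gain in bits per channel use. For a fixed outage measure, we show that $B=2G+O(1)$ is necessary and sufficient for a constant gap. To first order, the same amount is necessary for the optimal generalized degrees of freedom (GDoF). In the lower triangular deterministic (LTD) model with direct links of equal strength, the threshold is only $G+O(1)$. Hence, under limited feedback, the LTD model can overestimate the Gaussian GDoF. The cause is the sum-product phenomenon of the real line.

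## I. Introduction

A second user in each of two interfering cells can raise the sum capacity by an amount proportional to $\log\mathrm{SNR}$, even on a constant single-antenna channel. Fritschek and Wunder [1] determined this multiuser gain for the symmetric G-IMAC. They found their schemes in the LTD model of Niesen and Maddah-Ali [2] and transferred them to the Gaussian channel by real interference alignment [3]. Their transmitters scale their signals by the cross gains. Following [2], they note that it suffices to quantize every gain to about $\frac12\log\mathrm{SNR}$ bits. This leaves open how many bits are necessary, and whether the LTD model predicts that number correctly.

For vector-space alignment, sufficient feedback rates are known on frequency-selective and multi-antenna channels [4]–[6]. The main converse technique under channel uncertainty is the aligned images method of Davoodi and Jafar [7], which Joudeh and Caire [8] applied to cellular networks. It requires the gains at different times to have a joint density, so it does not cover the constant channel of [1]. On a constant channel, even a finite set of possible gains need not cost any degrees of freedom [9]. Additive combinatorics has been used to bound degrees of freedom when the gains are known [10], [11]. We are not aware of an earlier feedback converse for the multiuser gain of the constant G-IMAC.

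### A. Contributions

We treat the real symmetric G-IMAC with weak interference, where the multiuser gain is $G$.

1. We give a scheme that reaches the constant-gap sum capacity of [1] with $2G$ bits of feedback. It feeds back a fine amplitude correction, determined by the low-order digits of a gain ratio. When the weaker user is much weaker, this takes fewer bits than rounding the ratio.
2. We show that no feedback map and no block code can reach a constant gap with fewer than $2G-O(1)$ bits. Saving a fixed fraction of these bits loses GDoF.
3. We show that the LTD model needs exactly half as many bits, up to a constant, when the direct links have equal strength.

Several tools are borrowed. The entropy inequalities are versions of those in [12]–[15]. The observation that good dilation factors form an approximate ring comes from sum-product theory [16], and the use of binary expansions to bound sums of dilates comes from Bukh [17]. The Appendix adapts the gap argument in the proof by Guth, Katz and Zahl [18] of Bourgain's discretized ring theorem [19]. These are one-dimensional theorems. We apply their ideas to the set of gains served by a code, which gives bounds that do not depend on the block length. The LTD scheme signals over a subring, as asymmetric complex signaling [20] does with $\mathbb R\subset\mathbb C$.

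### B. Organization

Section II gives the models and Section III the results. Sections IV and V analyze the Gaussian and the LTD channel, and Section VI compares them. The sum-product argument is in the Appendix.

## II. System Model

### A. Notation

Logarithms are binary, and $\mathsf h$ is differential entropy. All implied constants are absolute. In particular, they do not depend on the block length $N$. We write $a\preceq b$ for $a\le b+O(1)$, and $a\simeq b$ for $a=b+O(1)$.

The *depth* $v(x)$ of a real $x\ne0$ is the integer with $2^{-v(x)-1}<|x|\le2^{-v(x)}$. For a random vector $U\in\mathbb R^N$ we put $\|U\|^2=\mathbb E|U|^2/N$. A set is *$\epsilon$-separated* if its points have mutual distances at least $\epsilon$.

### B. The Gaussian IMAC

For $k\in\{1,2\}$ and $l=3-k$, receiver $k$ observes

$$y^k=2^{n_1}h^k_{k1}x_{k1}+2^{n_2}h^k_{k2}x_{k2}+2^{n}\big(h^k_{l1}x_{l1}+h^k_{l2}x_{l2}\big)+z^k ,$$

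where $z^k$ is standard Gaussian noise. The exponents are integers known to all terminals, with $n_1\ge n_2\ge0$. Throughout we assume **weak interference**, $1\le n\le n_1/2$. The fine gains $h\in(1,2]^8$ are constant in time and known to the receivers. Sets of gains are measured by Lebesgue measure.

Put $\Delta=n_1-n_2$ and

$$g=\min\{n/2,\,(n-\Delta)^+\},\qquad G=2g,\qquad D=2(n_1-n)+G .$$

Then $D$ is the sum capacity approximation of [1] in this regime. The term $2(n_1-n)$ is the value with one user per cell, and $G$ is the multiuser gain. Two ratios describe cell $k$:

$$\theta_k=h^l_{k2}/h^l_{k1},\qquad \lambda_k=2^{-\Delta}h^k_{k2}/h^k_{k1}.$$

### C. Limited Feedback

A *code* consists of four encoders of a common length $N$ for four independent uniform messages. The encoders do not depend on $h$, and each codeword $X$ satisfies $\|X\|\le1$. Let $P_e(h)$ be the larger of the two receivers' error probabilities under optimal decoding.

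A sum rate $R$ is *$(B,\delta)$-achievable* if for every $\varepsilon>0$ there is a list of at most $2^B$ codes of sum rate at least $R$ with the following property: outside a set of gains of measure at most $\delta$, some code in the list has $P_e(h)\le\varepsilon$. The index of that code is the feedback. It is broadcast once and may depend on all eight gains in any way. We write $C_{\rm G}(B,\delta)$ for the supremum of these rates, and always take $0<\delta<1$.

### D. The LTD-IMAC

A binary lower triangular Toeplitz matrix acts as multiplication by a power series in $\mathcal O=\mathbb F_2[[\tau]]$. The LTD-IMAC is therefore

$$y^k=h^k_{k1}x_{k1}+\tau^{\Delta}h^k_{k2}x_{k2}+\tau^{n_1-n}\big(h^k_{l1}x_{l1}+h^k_{l2}x_{l2}\big)\pmod{\tau^{n_1}} .$$

The inputs lie in $\mathcal O$. The gains lie in $1+\tau\mathcal O$, and their remaining coefficients are independent and uniform. This is the model of [1] before its gain-dependent modulation is applied. We define $C_{\rm LTD}(B,\delta)$ as above, and replace $2^{-\Delta}$ by $\tau^\Delta$ in $\lambda_k$.

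## III. Main Result

There are absolute constants $L\ge1$ and $0<\rho<1$ for which the following theorems hold, under the standing assumptions of Section II.

### A. The Gaussian IMAC

**Theorem 1.** *For all $B\ge0$,*

$$2(n_1-n)+\min\{B/2,\,G\}-2\log(1/\delta)-L\ \le\ C_{\rm G}(B,\delta)\ \le\ D+L .$$

So $2G$ bits suffice for a constant gap. The next theorem shows that they are needed.

**Theorem 2.** *Let $\gamma\ge1$ and $\psi=\min\{\gamma^2,\gamma^\rho n^{1-\rho}\}$. For every code of sum rate at least $D-\gamma$, the set of gains with $P_e(h)\le1/(2n_1)$ has measure at most $2^{-2G+L\psi}$. Consequently, $C_{\rm G}(B,\delta)>D-\gamma$ implies*

$$B\ \ge\ 2G-L\psi-\log\frac1{1-\delta}.$$

*If $\Delta\ge n/2$, then $\psi$ may be replaced by $\gamma$.*

For a constant gap $\gamma$, the first term of $\psi$ is bounded. For a gap $\gamma=o(n)$, the second term is $o(n)$. The two theorems thus give the exact GDoF threshold.

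**Corollary 1.** *Fix $\delta$. Let $n_1\to\infty$ with $n/n_1\to\alpha\in(0,\frac12]$, $n_2/n_1\to\beta$ and $B/n_1\to b$. Then $(D-C_{\rm G}(B,\delta))/n_1\to0$ if and only if*

$$b\ \ge\ 2\min\{\alpha,\ 2(\alpha+\beta-1)^+\}.$$

### B. The LTD-IMAC

**Theorem 3.** *Let $\Delta\le n/2$, so that $G=n$. Then*

$$D-\Delta-2\log(1/\delta)-L\ \le\ C_{\rm LTD}(G,\delta)\ \le\ D+L.$$

*Conversely, for $\gamma\ge1$, the inequality $C_{\rm LTD}(B,\delta)>D-\gamma$ implies $B\ge G-L\gamma-\log\frac1{1-\delta}$.*

For $\Delta=0$ the LTD threshold is therefore $G$ rather than $2G$. The resulting difference in capacity is of first order, and it persists for small $\Delta/n$.

**Corollary 2.** *There is an absolute constant $\eta>0$ such that, for every $\delta$, all sufficiently large $n$, and all $\Delta\le\eta n$,*

$$C_{\rm LTD}(n,\delta)-C_{\rm G}(n,\delta)\ \ge\ \eta n .$$

*Proof.* Choose $\eta\le\frac12$ with $L(3\eta)^\rho\le\frac12$. For large $n$, Theorem 2 with $\gamma=3\eta n$ gives $C_{\rm G}(n,\delta)\le D-3\eta n$. Theorem 3 gives $C_{\rm LTD}(n,\delta)\ge D-2\eta n$. ∎

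## IV. Analysis of the G-IMAC

### A. Achievable Scheme for Theorem 1

Fix an integer $0\le r\le g$. Both cells use the same construction, so we drop the cell index.

**Feedback.** Consider the corrections $\varphi=1+j2^{-n}$ with $0\le j<2^{2r+1}$. They lie in $[1,3]$. The products $\theta\varphi$ advance in steps of at most $2^{1-n}$ through an interval of length at least $2^{2r-n}$. Hence some $j$ satisfies

$$|\theta\varphi-q\,2^{2r-n}|\le2^{1-n}\quad\text{for an integer }q=O(2^{n-2r}). \tag{1}$$

The first such $j$ is fed back. It depends only on cross gains, and the two cells together use $4r+2$ bits. For $r=0$ the weaker user is silent and no feedback is needed.

**Inputs.** Let $a$, $b$, $p$ be independent and uniform on $\{0,\dots,2^{n-r}-1\}$, $\{0,\dots,2^r-1\}$ and $[0,1)$, respectively. Put

$$x_1=\tfrac13\big(2^{r-n}a+2^{-n}p\big),\qquad x_2=\tfrac13\,\varphi\,2^{-r}b .$$

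Both inputs lie in $[0,1]$.

**Interference.** By (1), the other receiver sees a fixed multiple of $a+qb$ plus a bounded term. The integer $a+qb$ takes $O(2^{n-r})$ values. So interference plus noise has differential entropy at most $n-r+O(1)$.

**Desired signal.** Up to a factor of order $2^{n_1-n}$, the desired signal is

$$W=2^ra+p+2^r\nu b,\qquad \nu=2^{n-2r}\lambda\varphi .$$

Let $\mathcal N$ be the number of integers $|d|<2^r$ for which $\nu d$ is within $2^{-r}$ of an integer. If $f$ is the density of $W$, and primes denote independent copies, then

$$\int f^2\le\Pr\big\{|a-a'+\nu(b-b')|\le2^{-r}\big\}\le3\cdot2^{-n}\mathcal N .$$

Thus $\mathsf h(W)\ge-\log\int f^2\ge n-\log(3\mathcal N)$.

We bound the mean of $\mathcal N$ over the gains. For $r=0$ we have $\mathcal N=1$, so let $r\ge1$. Condition on all gains except the direct gain of the weaker user. Then $\nu$ is uniform on an interval $(\nu_0,2\nu_0]$, and $\nu_0\ge2^{-r-1}$ because $r\le n-\Delta$.

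For $|d|\ge4$, the number $\nu|d|$ is uniform on $(\ell,2\ell]$ for some $\ell\ge2^{1-r}$. Every integer within $2^{-r}$ of this interval is positive and at most $3\ell$. So $d$ is counted with probability at most $6\cdot2^{-r}$, and $\mathbb E\mathcal N\le19$. By Markov's inequality, $\mathcal N\le76/\delta$ in both cells outside a set of measure $\delta/2$.

**Rates.** Outside that set, treating the other cell as noise gives

$$I(x_1,x_2;y)\succeq n_1-n+r-\log(1/\delta),\qquad I(x_1;y|x_2)\succeq n_1-n,\qquad I(x_2;y|x_1)\succeq r .$$

The first bound follows from the estimates above, and the second from $\mathsf h(2^ra+p)=n-r$. For the third, the received points of the weaker user have spacing at least $2^{n_2-r}/3\ge2^n/3$, while interference and noise have root mean square $O(2^n)$. Hence $H(b|y,x_1)=O(1)$.

The fixed rate pair $(n_1-n-O(1))^+$, $(r-\log(1/\delta)-O(1))^+$ therefore lies in the multiple access region for all these gains. Draw i.i.d. codebooks for each feedback value. The mean error probability tends to zero at each such $h$. By dominated convergence and Markov's inequality, some list has $P_e(h)\le\varepsilon$ outside a further set of measure $\delta/2$.

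Take the largest $r\le g$ with $4r+2\le B$, or $r=0$ if there is none. This proves the lower bound of Theorem 1. ∎

### B. Entropy at a Given Depth

For integers $s\le t$ define

$$[U]_s=\lfloor2^sU\rfloor,\qquad H_s(U)=\tfrac1NH([U]_s),\qquad H_{s,t}(U)=H_t(U)-H_s(U).$$

For independent $U,V$ define $\kappa_s(V|U)=H_s(U+V)-H_s(U)$. All vectors have finite second moments.

**Lemma 1.** *Let $s\le t\le m$.*

*(a) We have $0\le H_{s,t}(U)\le t-s$, and $H_s(xU)\simeq H_{s-v(x)}(U)$ for $x\ne0$. If $\|U-V\|=O(2^{-s})$, then $H_s(U)\simeq H_s(V)$.*

*If $U,V,W$ are independent, then:*

*(b) $0\preceq\kappa_s(V|U)\preceq\kappa_t(V|U)\preceq H_t(V)$.*

*(c) $\kappa_s(W|U+V)\preceq\kappa_s(W|U)$. Moreover,*

$$\kappa_s(V+W|U)\preceq\kappa_s(V|U)+\kappa_s(W|U),\qquad \kappa_s(W|U)\preceq\kappa_s(V|U)+\kappa_s(W|V).$$

*(d) $H_{s,t}(V)\preceq H_{s,t}(U)+\kappa_m(V|U)$.*

*If $U$ is independent of the pair $(V,W)$, then:*

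*(e) $H_{s,t}(V-W)\preceq H_{s,t}(U+W)+\kappa_t(V|U)$.*

*Proof.* An integer-valued vector with $\|\cdot\|=O(1)$ has entropy $O(N)$. So rounding commutes with sums and differences up to $O(N)$ bits. Part (a) follows from this fact and from counting the cells of one grid that meet a cell of another.

For (b), condition on $V$ in $H([U+V]_s)$ and in $H([U+V]_t\,|\,[U+V]_s)$. This gives $H_s(U)\preceq H_s(U+V)$ and $H_{s,t}(U)\preceq H_{s,t}(U+V)$, which are the first two inequalities. The third is subadditivity.

The first claim of (c) is the data processing inequality $I(W;U+V+W)\le I(W;U+W)$ for the rounded vectors. The other two follow from

$$\kappa_s(W|U)\preceq\kappa_s(V+W|U)=\kappa_s(V|U)+\kappa_s(W|U+V).$$

For (d), use (b) in

$$H_{s,t}(V)\preceq H_{s,t}(U+V)=H_{s,t}(U)+\kappa_t(V|U)-\kappa_s(V|U).$$

For (e), let $J_s=\frac1NH([U+V]_s,[U+W]_s)$. This pair determines $[V-W]_s$ up to $O(N)$ bits. Conditioning on $(V,W)$ then gives the first of the bounds

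$$J_t\succeq H_t(V-W)+H_t(U),\qquad J_s\preceq H_s(U+V)+H_s(V-W),$$

$$J_t\le J_s+H_{s,t}(U+V)+H_{s,t}(U+W).$$

The other two follow from the chain rule. Combining the three proves (e). ∎

### C. Upper Bounds

Fix a code, and let $X_k,Y_k$ be the codewords of the stronger and the weaker user of cell $k$. Define

$$\Gamma_k=H_n(X_k+\lambda_kY_k)-H_n(X_k+\theta_kY_k).$$

**Lemma 2.** *We always have $\Gamma_k\preceq g$. If the code has sum rate $R$ and $P_e(h)\le\varepsilon$, then*

$$(1-\varepsilon)R\preceq2(n_1-n)+\Gamma_1+\Gamma_2 .$$

*Proof.* We drop the index $k$ in the first claim. By Lemma 1(b), $H_n(X+\theta Y)\succeq\max\{H_n(X),H_n(Y)\}$. Also,

$$H_n(X+\lambda Y)\preceq\min\{H_n(X)+(n-\Delta)^+,\ H_n(X)+H_n(Y),\ n\}.$$

The first term of the minimum gives $\Gamma\preceq(n-\Delta)^+$. The average of the other two gives $\Gamma\preceq n/2$.

For a signal $V$ and independent standard Gaussian noise $Z$, we have $\frac1NI(V;V+Z)\simeq H_0(V)$. Indeed, both $H([V]_0|V+Z)$ and $I(V;V+Z|[V]_0)$ are $O(N)$. If $U$ is the desired signal and $V$ the interference at receiver $k$, it follows that

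$$\tfrac1NI(X_k,Y_k;y^k)\simeq H_0(U+V)-H_0(V).$$

Here $H_0(V)\simeq H_n(X_l+\theta_lY_l)$. Weak interference gives $\|V\|=O(2^{n_1-n})$, so

$$H_0(U+V)\le n_1-n+H_{n-n_1}(U+V)\simeq n_1-n+H_n(X_k+\lambda_kY_k).$$

Sum over $k$ and apply Fano's inequality. ∎

This proves the upper bound of Theorem 1. It also reduces Theorem 2 to a statement about one cell. Let $X,Y$ be independent with $\|X\|,\|Y\|\le1$, and let $\gamma\ge1$. Define $E$ to be the set of $\theta\in[\frac12,2]$ for which some $\lambda\in2^{-\Delta}[\frac12,2]$ satisfies

$$H_n(X+\lambda Y)-H_n(X+\theta Y)\ge g-\gamma. \tag{2}$$

**Lemma 3.** *The outer measure of $E$ is at most $2^{-2g+O(\psi)}$. If $\Delta\ge n/2$, it is at most $2^{-2g+O(\gamma)}$.*

*Proof of Theorem 2 from Lemma 3.* Suppose $R\ge D-\gamma$ and $P_e(h)\le1/(2n_1)$. Since $D\le2n_1$, Lemma 2 gives $\Gamma_k\succeq g-\gamma$ for both $k$. So $\theta_k$ lies in the set $E$ of cell $k$, with $\gamma+O(1)$ in place of $\gamma$. This set depends only on the code.

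The ratios $\theta_1,\theta_2$ are independent and have bounded densities. The gains in question therefore have measure at most $2^{-4g+O(\psi)}$. Finally, $2^B$ such sets must cover measure $1-\delta$. ∎

It remains to prove Lemma 3. It is trivial if $g=0$ or $\gamma>n$, so we assume $\Delta<n$ and $\gamma\le n$. Then $\gamma\le\psi$.

**Case I ($n/2\le\Delta<n$).** Here $g=n-\Delta$. Since $\|\lambda Y\|=O(2^{-\Delta})$, we have $H_n(X+\lambda Y)\preceq H_\Delta(X)+g$. So (2) gives $H_n(X+\theta Y)\le H_\Delta(X)+O(\gamma)$. For every $\theta\in E$ it follows that

$$\kappa_n(\theta Y|X)=O(\gamma),\qquad H_{\Delta,n}(X+\theta Y)=O(\gamma). \tag{3}$$

If $E$ is nonempty, (2) also gives $H_g(Y)\succeq\kappa_n(\lambda Y|X)\succeq g-\gamma$. Hence, for all $s$,

$$\min\{s,g\}-O(\gamma)\le H_s(Y)\preceq s^+ .$$

Take distinct $\theta,\theta'\in E$ and put $j=n-v(\theta-\theta')$. Lemma 1(e) with $U=X$, $V=\theta Y$, $W=\theta'Y$, together with (3), gives

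$$O(\gamma)\ \ge\ H_{\Delta,n}\big((\theta-\theta')Y\big)\simeq H_j(Y)-H_{j-g}(Y)\ \ge\ \min\{j,\,2g-j\}-O(\gamma).$$

Thus any two points of $E$ are at distance at most $2^{-n+O(\gamma)}$ or at least $2^{2g-n-O(\gamma)}$. Cut $[\frac12,2]$ into $2^{n-2g+O(\gamma)}$ intervals shorter than the second bound. In each of them, $E$ has diameter at most the first bound. This proves Lemma 3 in Case I.

**Case II ($\Delta\le n/2$).** Here $g=n/2$. Fix $\theta_0\in E$ and a corresponding $\lambda_0$. Let $Y',Y'',Y'''$ be independent copies of $Y$, and put

$$S=E/\theta_0\subset[\tfrac14,4],\qquad\omega=\lambda_0/\theta_0\in(0,4],\qquad F(s)=H_s(Y),\qquad c_s(x)=\kappa_s(xY'|Y).$$

We call $c_s(x)$ the *cost* of the scalar $x$. The next three lemmas show that $S$ generates a ring of low cost, while $\omega$ has high cost.

**Lemma 4.** *We have $F(n)\le n/2+O(\gamma)$, and $c_n(x)=O(\gamma)$ for all $x\in S$. For all $s\le n$,*

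$$H_s(Y+\omega Y')\ge s-O(\gamma),\qquad F(s)\ge s/2-O(\gamma). \tag{4}$$

*Proof.* Let $\theta,\lambda$ satisfy (2). The bounds in the proof of Lemma 2 first give $H_n(X+\theta Y)\le n/2+O(\gamma)$. They also give $\min\{H_n(X),H_n(Y)\}\succeq n/2-\gamma$. Hence $H_n(X)$, $H_n(Y)$ and $H_n(X+\theta Y)$ all equal $n/2+O(\gamma)$, and $H_n(X+\lambda Y)\ge n-O(\gamma)$.

So $\kappa_n(\theta Y|X)$ and $\kappa_n(X|\theta_0Y)$ are $O(\gamma)$. Lemma 1(c) now gives $c_n(\theta/\theta_0)=O(\gamma)$, and also

$$n-O(\gamma)\le H_n(\theta_0Y+\lambda_0Y'+X)\preceq H_n(\theta_0Y+\lambda_0Y')+\kappa_n(X|\theta_0Y).$$

This is the first part of (4) for $s=n$. Lemma 1(a) extends it to smaller $s$. The second part follows from $H_s(Y+\omega Y')\preceq2F(s)$. ∎

**Lemma 5.** *For $0\le m\le n$ and $|x|,|y|\le16$, each of $c_m(xy)$, $c_m(x+y)$, $c_m(x-y)$ is at most $c_m(x)+c_m(y)+O(\gamma)$. Also $c_m(1)$ and $c_m(\frac12)$ are $O(\gamma)$.*

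*Proof.* Since $1\in S$, we have $c_m(1)\preceq c_n(1)=O(\gamma)$. For $x\ne0$, Lemma 1(a)–(c) give

$$c_m(xy)\preceq c_m(x)+\kappa_m(xyY'|xY'')\simeq c_m(x)+c_{m-v(x)}(y)\preceq c_m(x)+c_m(y).$$

Next apply Lemma 1(e) with $(s,t)=(0,m)$, $U=Y''$, $V=Y+xY'$ and $W=yY'$. It gives

$$H_m\big(Y+(x-y)Y'\big)\preceq F(m)+c_m(y)+c_m(1)+c_m(x).$$

Sums follow from $x+y=x-(0-y)$. Finally, $H_m(Y+\frac12Y')\simeq H_m(2Y+Y')$, so $c_m(\frac12)\simeq c_m(2)=O(\gamma)$. ∎

**Lemma 6.** *Let $0\le m\le n$ and $K\ge\gamma$. Suppose $0<|x|\le16$ and $c_m(x)\le K$. Put $a=v(x)$, and let $0\le s\le m-a$.*

*(a) If $|y|\le8|x|$ and $c_m(y)\le K$, then $H_s\big(Y+(y/x)Y'\big)\le F(a+s)-F(a)+O(K)$.*

*(b) If $F(m)\le m/2+K$, then $F(a+s)\le a/2+F(s)+O(K)$. In particular, $F(a)\le a/2+O(K)$.*

*Proof.* For (a), let $V=xY+yY'$. Then $\|V\|=O(2^{-a})$, so the left side is $H_{a,a+s}(V)+O(1)$. Also $\kappa_m(V|Y'')\preceq2K$. Now apply Lemma 1(d).

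For (b), Lemma 1(d) gives

$$F(m-a)-F(s)\simeq H_{a+s,m}(xY')\preceq F(m)-F(a+s)+K .$$

Insert $F(m)\le m/2+K$ and the bound (4) for $F(m-a)$. ∎

We now count the depths that occur among differences of points of $S$. Let

$$\mathcal A=\{v(x):0\ne x\in S-S\}\cap[0,n].$$

**Lemma 7.** $|\mathcal A|=O(\gamma^2)$.

*Proof.* Let $a_1<\dots<a_M$ be a maximal $L_0\gamma$-separated subset of $\mathcal A$, where $L_0$ is a large absolute constant. It suffices to show $M=O(\gamma)$, so assume $M\ge2$. Let $w=a_{i+1}-a_i$ be the smallest gap. Choose $x_j\in S-S$ of depth $a_j$. By Lemmas 4 and 5, $c_n(x_j)=O(\gamma)$.

Lemma 6(b) and (4) give $F(a_j)=a_j/2+O(\gamma)$. Lemma 6(a) with $x=x_i$ and $y=0$ then gives $F(w)\le w/2+O(\gamma)$. Using Lemma 6(b) once more,

$$H_{a_j,a_j+w}(Y)\le w/2+O(\gamma)\qquad(j<M). \tag{5}$$

Let $\xi$ be $\omega$ rounded down to $w$ binary places, and put $T=Y+\xi Y'$. The fractional part of $\xi$ is obtained from $0$ by $w$ steps of the form $z\mapsto z/2$ or $z\mapsto(z+1)/2$. By Lemma 5, each step adds $O(\gamma)$ to the cost. Therefore

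$$c_n(\xi)=O(\gamma w). \tag{6}$$

On the other hand, (4) gives $H_w(T)\ge w-O(\gamma)$. For the independent copy $T'=Y''+\xi Y'''$, Lemma 1(c) yields

$$\kappa_n(x_jT'|T)\preceq\kappa_n(x_jY''|Y)+\kappa_n(x_j\xi Y'''|\xi Y')\preceq2c_n(x_j)=O(\gamma).$$

So Lemma 1(d) gives, for $j<M$,

$$H_{a_j,a_j+w}(T)\ge H_{a_j,a_j+w}(x_jT')-O(\gamma)\ge w-O(\gamma). \tag{7}$$

By (5) and (7), the function $s\mapsto c_s(\xi)=H_s(T)-H_s(Y)$ rises by at least $w/2-O(\gamma)$ across each of the $M-1$ non-overlapping windows $[a_j,a_j+w]$. By Lemma 1(b), it falls by at most $O(1)$ between windows. Together with (6), this gives

$$(M-1)\big(w/2-O(\gamma)\big)=O(\gamma w).$$

Since $w\ge L_0\gamma$ and $L_0$ is large, $M=O(\gamma)$. ∎

For $0\le a<n$, a subset of $S$ of diameter at most $2^{-a}$ has diameter at most $2^{-a-1}$, unless $a\in\mathcal A$. In that case it splits into two sets of diameter at most $2^{-a-1}$. Hence $S$ is covered by $4\cdot2^{|\mathcal A|}$ intervals of length $2^{-n}$, and $E$ has outer measure at most $2^{-n+O(\gamma^2)}$.

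The other half of Lemma 3 follows from the next lemma, which is proved in the Appendix.

**Lemma 8.** *Every $2^{-n}$-separated subset of $S$ has at most $2^{O(\gamma^\rho n^{1-\rho})}$ points.*

Since $2g=n$, this completes the proofs of Lemma 3 and Theorem 2. ∎

*Remark.* Suppose $g$ exceeds a large multiple of $\gamma$. Then in both cases $E$ contains no interval longer than $2^{-n+O(\psi)}$. Feedback that rounds $\theta_1$ and $\theta_2$ therefore needs $n-O(\psi)$ digits of each, however small $G/n$ is. For $\Delta>n/2$, Theorem 1 needs only $2(n-\Delta)$ bits per cell.

## V. Analysis of the LTD-IMAC

### A. Achievable Scheme for Theorem 3

Let $r=\lfloor n/2\rfloor$. The case $r=0$ is trivial, so assume $r\ge1$. Let $\mathcal Q$ be the subring of $\mathbb F_2[\tau]/(\tau^{2r})$ spanned by the even powers of $\tau$. It has dimension $r$, and its units have index $2^r$ in the full unit group.

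For each cell, feed back a coset representative $\varphi$ with $\theta\varphi\in\mathcal Q$. This takes $2r\le G$ bits in total. Use the inputs

$$x_1=\tau^{n-2r}a+\tau^np,\qquad x_2=\tau^{n-2r}\varphi b,$$

where $a,b$ are uniform on $\mathcal Q$ and $p$ is a uniform polynomial of degree less than $n_1-n$.

The interference is a function of $a+\theta\varphi b\in\mathcal Q$, so its entropy is at most $r$. The desired signal has entropy $n_1-n+\dim(\mathcal Q+\lambda\varphi\mathcal Q)$. If $\tau^{2j+1}$ is the lowest odd power in $\lambda\varphi$, then

$$\mathcal Q+\lambda\varphi\mathcal Q=\mathcal Q\oplus\tau^{2j+1}\mathcal Q ,$$

which has dimension at least $2r-j$.

Given $\varphi$, the coefficients of $\lambda\varphi$ beyond $\tau^\Delta$ are independent and uniform. Put $J=\lceil\Delta/2\rceil+\lceil\log(4/\delta)\rceil$. Then $j<J$ in both cells outside a set of measure $\delta/2$. For these gains,

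$$I(x_1,x_2;y)\ge n_1-n+r-J,\qquad I(x_1;y|x_2)\ge n_1-n,\qquad I(x_2;y|x_1)\ge r-J .$$

The last bound holds because $y\bmod\tau^n$ is free of interference. Random coding as in Section IV-A gives the lower bound of Theorem 3. ∎

### B. Upper Bounds

Put $H_s(U)=\frac1NH(U\bmod\tau^s)$, which is zero for $s\le0$. Let $v$ be the $\tau$-adic order and $|x|=2^{-v(x)}$. Let $\|U\|$ be the largest absolute value that a coordinate of $U$ can take. Define $E$ by (2), with $\theta\in1+\tau\mathcal O$ and $\lambda\in\tau^\Delta(1+\tau\mathcal O)$.

Lemmas 1, 2, 4, 5 and 6 hold with the same proofs, now without rounding errors. The only exception is the statement about $\frac12$ in Lemma 5, which is not used in the others. In particular, $C_{\rm LTD}(B,\delta)\le D+O(1)$.

Let $\bar S$ contain one element of $S$ from each class modulo $\tau^n$ that $S$ meets. Consider the map

$$\bar S\times\bar S\to\mathcal O/(\tau^n),\qquad(u_1,u_2)\mapsto u_1+\omega u_2 .$$

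Suppose that two different pairs have the same image. Then $x=u_2-u_2'$ has depth $a<n$, and $y=u_1'-u_1$ satisfies $y/x\equiv\omega\pmod{\tau^{n-a}}$. Both $x$ and $y$ have cost $O(\gamma)$. By Lemmas 4 and 6(a),

$$n-a-O(\gamma)\le H_{n-a}(Y+\omega Y')\le F(n)-F(a)+O(\gamma)\le(n-a)/2+O(\gamma).$$

So $n-a=O(\gamma)$, and every fiber of the map has at most $2^{O(\gamma)}$ elements. Hence $|\bar S|^2\le2^{n+O(\gamma)}$, and $E$ has measure at most $2^{-n/2+O(\gamma)}$.

As in the proof of Theorem 2, one code then serves a set of gains of measure at most $2^{-n+O(\gamma)}$. This proves the converse in Theorem 3. ∎

## VI. On the Difference between the LTD Model and the Gaussian Channel

Take $\Delta=0$. In both models, a code with full multiuser gain makes the ratios that it serves behave like elements of a ring, and this ring must avoid $\omega$. Counting alone limits the ring to half of the $n$ digits. The LTD model attains this limit with the subring $\mathbb F_2[[\tau^2]]$. Only the other half of the digits must then be fed back.

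The real line differs because of carries. Adding $1$ to itself produces $2$, so halving has low cost, and repeated halving approximates every real number. Lemmas 7 and 8 both rest on this fact. They show that a single Gaussian code with a constant gap tolerates only a bounded number of undetermined digits.

With perfect channel knowledge, omitting the carries changes the sum capacity of this network by a constant, outside an outage set. With $n$ bits of feedback, it changes the GDoF (Corollary 2).

## VII. Conclusions

For the real symmetric G-IMAC with weak interference, the constant-gap sum capacity requires two bits of feedback for each bit of multiuser gain, up to an additive constant. This holds over all feedback maps and all block codes. The LTD model predicts half of this amount when the direct links have equal strength.

We have determined the threshold, but not the whole tradeoff below it. For $B<2G$, Theorem 1 loses $(2G-B)/2$ bits, apart from the outage term and a constant. Theorem 2 matches this loss within a constant factor when $\Delta\ge n/2$, and gives a polynomial lower bound otherwise. Whether the slope $\frac12$ is exact remains open, as does the threshold for $n>n_1/2$.

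## Appendix: Proof of Lemma 8

For $A\subset\mathbb R$, let $P_r(A)$ be the largest size of a $2^{-r}$-separated subset. Since $S$ lies in four unit intervals, it suffices to consider a $2^{-n}$-separated set $S_0\subset S$ of diameter at most $1$. Write $|S_0|=2^{2\sigma n}$ and assume $|S_0|\ge2$, so that $0<\sigma\le1$. We must show that $\sigma=O((\gamma/n)^\rho)$.

**Step 1: rescaling.** Choose $p<p'$ in $S_0$ to maximize $|S_0\cap[p,p']|/(p'-p)^\sigma$, and put

$$A=\frac{(S_0\cap[p,p'])-p}{p'-p},\qquad m=n-v(p'-p).$$

Then $\{0,1\}\subset A\subset[0,1]$ and $0\le m\le n$. The maximum is at least $|S_0|$, and $p'-p\ge2^{-n}$, so $|A|\ge2^{\sigma n}$. Since $|A|\le2^m+1$, we get $m\ge\sigma n-1$.

By maximality, for $0\le r\le n$ an interval of length $2^{-r}$ contains at most $2^{-\sigma r}|A|$ points of $A$. Hence

$$P_r(A)\ge2^{\sigma r}\qquad(r\le m). \tag{8}$$

Apply Lemma 6(a) at precision $n$ with $x=p'-p$. Together with Lemma 4, it gives $H_m(Y+uY')\le m/2+O(\gamma)$ for all $u\in A$. Taking $u=0$ gives $F(m)\le m/2+O(\gamma)$. By (4), $c_m(u)=O(\gamma)$ for all $u\in A$.

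For a large absolute constant $L_1$, define

$$K_k=L_1^{k+1}\gamma,\qquad A_k=\{u\in[-1,1]:c_m(u)\le K_k\},$$

$$Q_{k,s}=\{y/x:\ x,y\in A_k-A_k,\ |x|\ge2^{-s}\}.$$

Then $A\subset A_k$ and $F(m)\le m/2+K_k$ for all $k\ge0$.

**Step 2: $\omega$ is far from the quotients.** We claim that there is an absolute constant $L_2\ge2$ such that

$$\operatorname{dist}(\omega,Q_{k,s})>3\cdot2^{-s}\quad\text{whenever}\quad L_2K_k/\sigma\le s\le(m-4)/3. \tag{9}$$

Suppose that $y/x\in Q_{k,s}$ is within $3\cdot2^{-s}$ of $\omega$, and put $a=v(x)\in[-1,s]$. By (4) and Lemma 6(a),

$$s\le F(a+s)-F(a)+O(K_k).$$

By (8), some $z\in A-A$ has depth $b\in[\sigma s-2,\,s]$. The product $xz$ has cost $O(K_k)$, and its depth is $a+b$ or $a+b+1$, which is at most $m$. So Lemma 6(b) gives $F(a+b)\le(a+b)/2+O(K_k)$. With (4) and Lemma 1(a), we obtain

$$F(a+s)-F(a)\le(s-b)+b/2+O(K_k).$$

The two displays give $b=O(K_k)$, and hence $\sigma s=O(K_k)$. This proves (9) for large $L_2$.

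**Step 3: growth.** Let $s$ be in the range of (9), and write $Q=Q_{k,s}$. We use the gap argument of [18, Lemma 4.1]. There exist $y/x\in Q\cap[-1,5]$ and $e\in\{0,4\}$ such that $\zeta=(y/x+e)/2$ has distance more than $2^{-s}$ from $Q$.

Indeed, suppose not. Start from $0\in Q$. By induction, every point in the orbit of $0$ under $z\mapsto z/2$ and $z\mapsto(z+4)/2$ lies within $2^{1-s}$ of $Q$. This orbit is dense in $[0,4]$, which contradicts (9).

Put $a=v(x)\in[-1,s]$. Let $u_1$, $u_2$, $u_3$ range over largest subsets of $A_k$ that are $2^{-s}$-, $2^{a-3s}$- and $2^{4-a}$-separated, respectively. If $u_1\ne u_1'$, then

$$|u_2-u_2'+\zeta(u_1-u_1')|=|u_1-u_1'|\,\Big|\zeta-\frac{u_2'-u_2}{u_1-u_1'}\Big|>2^{-2s}\ge2^{a-3s}.$$

So the numbers $u_2+\zeta u_1$ are distinct and $2^{a-3s}$-separated. They lie in $[-5.5,5.5]$. After multiplication by $x$, they are $2^{-3s-1}$-separated and lie in an interval of length at most $11\cdot2^{-a}$. Therefore the numbers

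$$\tfrac18\big(u_3+xu_2+\tfrac12(y+ex)u_1\big)$$

are distinct and $2^{-3s-4}$-separated. They lie in $[-1,1]$. By Lemma 5 their cost is $O(K_k)$, so they belong to $A_{k+1}$ if $L_1$ is large. We conclude that

$$P_{3s+4}(A_{k+1})\ge P_s(A_k)\,P_{3s-a}(A_k)\,P_{a-4}(A_k). \tag{10}$$

**Step 4: iteration.** Put $\sigma_k=(4/3)^k\sigma$, and let $k^*$ be the first index with $\sigma_{k^*}\ge2$. Then $\sigma_{k^*}<3$ and $k^*=O(\log(2/\sigma))$. Let $s_0=L_2K_{k^*}/\sigma$. We claim that, for $k\le k^*$,

$$\log P_r(A_k)\ge\sigma_kr-e_k\qquad(r\le m),$$

where $e_0=0$ and $e_{k+1}=3e_k+O(s_0)$.

The case $k=0$ is (8). For the inductive step, put $s=\lfloor(r-4)/3\rfloor$. If $s<s_0$, then $r=O(s_0)$ or $r<0$, and the claim is trivial. Otherwise (10) gives

$$\log P_r(A_{k+1})\ge\sigma_k(4s-4)-3e_k\ge\sigma_{k+1}r-3e_k-O(1).$$

This proves the claim.

Since $A_{k^*}\subset[-1,1]$, we have $\log P_m(A_{k^*})\le m+2$. Hence $m\le e_{k^*}+2$, and

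$$\sigma n\le m+1=O\big((3L_1)^{k^*}\gamma/\sigma\big).$$

The factor $(3L_1)^{k^*}$ is at most a fixed power of $2/\sigma$. Thus $\sigma=O((\gamma/n)^\rho)$ for an absolute constant $0<\rho<1$. ∎
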